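# Tight Runtime Bounds for Single-Neuron Bias-invariant Neuroevolution with Fixed or Evolving Bias in Every Constant Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bias-invariant neuroevolution algorithm (BINA) evolves the direction, bias and bend of a neuron on a grid of resolution $r$. Fischer, Warwicker and Witt bounded its expected optimisation time on the benchmark Fraction$_c$ by $O(\log^2 r)$ for one neuron, two inputs and zero bias. They conjectured the same bound for other fixed biases and for an evolving bias.

In this paper, we prove both conjectures and go further in three ways. All results concern one neuron, exact fitness evaluations, and a constant input dimension $D$, parameter $c\in(0,1/2]$ and mutation probability. Firstly, with the direction written in spherical coordinates, the expected time is $\Theta(\log^2 r)$ for every $D\ge2$, whether the bias is fixed in $[-1,1]$ or evolves. Secondly, for $D\ge3$ and $c<1/2$ we determine the leading constant, which depends neither on $c$ nor on the value of a fixed bias. Thirdly, a self-adjusting step size reduces the expected time to $\Theta(\log r)$ for every $D\ge2$ in both bias settings. This order is optimal among step-size rules that use only fitness comparisons.

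**CCS CONCEPTS:** Theory of computation → Theory of randomized search heuristics.

**KEYWORDS:** Neuroevolution, Runtime analysis, Harmonic mutation, Self-adjustment

## 1 INTRODUCTION

Neuroevolution (NE) trains artificial neural networks (ANNs) by mutation and selection, and so needs no gradients. Runtime analysis asks how many fitness evaluations this takes. When the network parameters lie on a grid, the central question is how the cost grows with the resolution $r$.

For evolutionary algorithms on simple integer problems, this question is well understood. Dietzfelbinger et al. [3] showed that harmonic step sizes solve a one-dimensional search problem in time $\Theta(\log^2 r)$, and that no fixed step distribution achieves a smaller order. Doerr, Doerr and Kötzing [4] analysed harmonic mutation on multi-valued OneMax functions and obtained a speed-up by self-adjustment.

Fischer, Larsen and Witt [5] brought these methods to NE. In two dimensions, their (1+1) NA solves Half in expected time $O(\log^2 r)$ without bias, and Quarter in expected time $O(\log^3 r)$ with variable bias. Fischer, Warwicker and Witt [6] added a third parameter, the bend, and obtained BINA. Their Theorem 3.4 gives the bound $O(\log^2 r)$ on Fraction$_c$ for $D=2$ and zero bias. They posit this bound for fixed and variable bias without proof [6, Section 3.2], and suggest self-adapting mutation as future work. Other theoretical studies of NE concern architecture search [10] or regret [9]. We know of no stronger runtime result for BINA.

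Our first contribution is a tight bound for all bias settings in every constant dimension (Theorem 4.3). For $D\ge3$ and $c<1/2$, a single neuron cannot classify Fraction$_c$ correctly, so the algorithm has to find the best approximation. The same proof improves the bound of [5] on Quarter from $O(\log^3 r)$ to $\Theta(\log^2 r)$.

Our second contribution is the exact leading constant for $D\ge3$ and $c<1/2$ (Theorem 4.5). For example, with three inputs, any fixed bias and mutation probability $1/3$, the expected time is $(36/\pi^2+o(1))\ln^2 r$.

By our lower bound, a smaller order requires a different operator. Our third contribution is a self-adjusting variant with expected time $\Theta(\log r)$ (Theorems 5.1 and 5.2).

Section 2 defines the setting and Section 3 describes the fitness landscape. Sections 4 and 5 analyse harmonic and self-adjusting mutation, respectively. We close with open problems.

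## 2 PRELIMINARIES

We fix constants $D\ge2$, $c\in(0,1/2]$ and $p\in(0,1)$, and put $\gamma=c\pi$. Implicit constants may depend on these, but never on the bias. The resolution $r$ is assumed sufficiently large, and $H=\sum_{j=1}^r1/j$.

### 2.1 ANN Topology

A V-neuron [6] has a unit direction $u\in\mathbb R^D$, a bias $b\in[-1,1]$ and a bend $\theta\in[0,\pi]$. It classifies $X$ positively if the angle between $u$ and $X-bu$ is at most $\theta$. For $D>2$, this is the cone proposed in [6].

The algorithm in [6] is spelt out for $D=2$. We extend it by writing $u$ in standard spherical coordinates, with *angles* $\psi_1,\dots,\psi_{D-2}\in[0,\pi]$ and $\varphi\in[0,2\pi)$:
$$u_i=\cos\psi_i\prod_{j<i}\sin\psi_j\quad(i\le D-2),\qquad (u_{D-1},u_D)=\rho(\cos\varphi,\sin\varphi),$$
where $\rho=\prod_j\sin\psi_j$. For $D=2$, only $\varphi$ remains.

### 2.2 Algorithms

Each evolved component is stored as an index $j\in\{0,\dots,r\}$. It represents $2\pi j/r$ for $\varphi$, $\pi j/r$ for $\psi_i$ and $\theta$, and $2j/r-1$ for $b$. Indices are taken modulo $r$ for $\varphi$ and modulo $r+1$ otherwise. With *fixed bias*, $b$ is any number in $[-1,1]$ and $m=D$ components evolve. With *variable bias*, $m=D+1$.

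**Algorithm 1: BINA with one neuron [6].** Choose all indices uniformly at random. Then repeat:

1. Select each of the $m$ components independently with probability $p$.
2. Create an offspring by adding $\pm\ell$ to each selected index. Signs and lengths are independent, signs are uniform, and $\Pr[\ell=j]=1/(jH)$ for $1\le j\le r$.
3. Accept the offspring if its fitness is at least that of the parent.

The choice in [6] is $p=1/3$. An iteration that selects no component is *void*. Its offspring is accepted. Taking wrap-around into account, a selected index moves to a given value at cyclic distance $j\ge1$ with probability in
$$\left[\frac1{2jH},\frac1{jH}\right].\tag{1}$$

Our second algorithm uses a rule in the tradition of the one-fifth success rule (see [1]). Let
$$p_0=(1-p)^m,\qquad p_1=\tfrac12p(1-p)^{m-1},\qquad p^*=p_0+\tfrac12p_1<1.$$

**Algorithm 2: Self-adjusting BINA.** Run Algorithm 1 with a step size $\sigma\in[1,r]$, initialised arbitrarily, and two changes:

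1. Draw each $\ell$ uniformly from $\{1,\dots,\lfloor\sigma\rfloor\}$.
2. After an acceptance, set $\sigma\leftarrow\min\{r,2^{1-p^*}\sigma\}$. After a rejection, set $\sigma\leftarrow\max\{1,2^{-p^*}\sigma\}$.

### 2.3 Benchmark Functions and Fitness

Let $K$ be the closed convex cone of points whose last two coordinates have polar angle in $[0,2\gamma]$. Fraction$_c$ is its intersection $L$ with the unit sphere. Thus $c=1/2$ gives Half and $c=1/4$ gives Quarter. (The displayed definition in [6] has $[0,c\pi]$, while its examples and analysis use $[0,2c\pi]$. Halving $c$ covers the other reading.)

Let $\mu$ be the uniform probability measure on the sphere. The fitness is the measure of the correctly classified points. Following [5], a search point is *optimal* if each index differs by less than 1 from the corresponding real index of one maximiser of the continuous problem. The *optimisation time* $T$ is the number of iterations until the current point is optimal.

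We use additive drift [7] in the following form. If a non-negative process starts at $V_0$ and decreases in conditional expectation by at least $\kappa>0$ in each step before a stopping time, then that time has expectation at most $V_0/\kappa$.

## 3 THE FITNESS LANDSCAPE

Let $C(u,\alpha)$ be the spherical cap with centre $u$ and angular radius $\alpha$. We first show that bias and bend act only through the radius of such a cap. For $a\in(0,\pi)$, let $\beta_b(a)$ be the polar angle of $(\cos a-b,\sin a)$.

**Lemma 3.1.** *Up to a null set, the positively classified part of the sphere is $C(u,\alpha)$, where $\alpha=\alpha(b,\theta)$ is non-decreasing in $\theta$. For each fixed $a\in(0,\pi)$,*
$$|\alpha-a|=\Theta(|\theta-\beta_b(a)|),\qquad \partial_b\beta_b(a)=\Theta(1),\qquad \beta_b(a)\in\left[\tfrac a2,\tfrac{\pi+a}2\right].$$

*Proof.* A point at angle $a$ from $u$ is positive exactly if $\beta_b(a)\le\theta$. Differentiation gives
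$$\partial_a\beta_b=\frac{1-b\cos a}{1-2b\cos a+b^2}\in\left[\frac12,\frac1{\sin a}\right],\qquad \partial_b\beta_b=\frac{\sin a}{1-2b\cos a+b^2}\in\left[\frac{\sin a}4,\frac1{\sin a}\right].$$
Hence $\alpha(b,\cdot)$ is the inverse of $\beta_b$, extended by the values $0$ and $\pi$, and it is 2-Lipschitz. The reverse estimate follows from the derivative bound when $\alpha$ is near $a$, and from $|\theta-\beta_b(a)|\le\pi$ otherwise. Finally, $\beta_{-1}(a)=a/2$ and $\beta_1(a)=(\pi+a)/2$. □

Write $\operatorname{err}(u,\alpha)=\mu(C(u,\alpha)\triangle L)$, so that the fitness is $1-\operatorname{err}$. Let $\delta$ be the cyclic distance between $\varphi$ and $\gamma$. Part (b) of the next lemma uses the classical reflection argument of two-point symmetrisation [2].

**Lemma 3.2.**

*(a) With everything else fixed, the error is non-decreasing in $\delta$.*

*(b) If $\delta\le\gamma$, decreasing $|\psi_i-\pi/2|$ does not increase the error.*

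*(c) If $\delta\le\gamma$, there is $\bar\alpha(u)$ such that $\operatorname{err}(u,\cdot)$ is non-increasing below $\bar\alpha(u)$ and non-decreasing above it.*

*Proof.* (a) Slice the sphere into circles by fixing the first $D-2$ coordinates. On each circle, $L$ is an arc centred at $\gamma$. The cap is an arc centred at $\varphi$ whose length does not depend on $\varphi$. The overlap of two arcs is non-increasing in the distance between their centres.

(b) Let $u'\ne u$ be the new direction, and let $C,C'$ be the two caps. Since $\rho$ does not decrease and $\varphi\in[0,2\gamma]$, we have $u'-u\in K$. The reflection exchanging $u$ and $u'$ maps $C\setminus C'$ onto $C'\setminus C$. It adds a positive multiple of $u'-u$ to each point of $C\setminus C'$, so it keeps those in $K$ inside $K$. Hence $\mu(C'\cap L)\ge\mu(C\cap L)$.

(c) Let $q(u,a)=\Pr[u\cos a+\omega\sin a\in K]$, where $\omega$ is a uniform unit vector orthogonal to $u$. For a normalising constant $\kappa_D>0$,
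$$\operatorname{err}(u,\alpha)=\mu(L)+\kappa_D\int_0^\alpha(1-2q(u,a))\sin^{D-2}a\,da.\tag{2}$$
As $u\in K$ and $K$ is a convex cone, $q(u,\cdot)$ is non-increasing on $(0,\pi)$. Choose $\bar\alpha(u)$ with $q\ge1/2$ below it and $q\le1/2$ above it. □

Let $w$ be the direction with $\varphi=\gamma$ and all $\psi_i=\pi/2$. Put $k=1$ if $D=2$ or $c=1/2$, in which case $L=C(w,\gamma)$. Otherwise put $k=2$. Given a radius $\alpha^*$, define
$$\xi_i=\psi_i-\pi/2\quad(i\le D-2),\qquad \xi_{D-1}=\varphi-\gamma,\qquad \xi_D=\alpha-\alpha^*,$$
with $\xi_{D-1}$ reduced to $(-\pi,\pi]$. Let $\|\xi\|=\max_i|\xi_i|$ and $\Delta=\max_{i<D}|\xi_i|$.

**Lemma 3.3.** *There is $\alpha^*\in(0,\pi)$ such that the following hold for $g=\operatorname{err}(u,\alpha)-\operatorname{err}(w,\alpha^*)$.*

*(a) Throughout the parameter space, $g=\Theta(\|\xi\|^k)$.*

*(b) For small $\Delta$, we can take $\bar\alpha(u)=\alpha^*$ if $k=1$, and $\bar\alpha(u)=\alpha^*+O(\Delta^2)$ if $k=2$.*

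*(c) If $k=2$, then $g=\sum_i\kappa_i'\xi_i^2+O(\|\xi\|^3)$ for positive constants $\kappa_i'$.*

*Proof.* We first work near $\xi=0$ and distinguish two cases.

*Case $k=1$.* Take $\alpha^*=\gamma$, so that $g$ is the error itself. Put
$$g_1=|\mu(C(u,\alpha))-\mu(L)|=\Theta(|\xi_D|),\qquad g_2=\mu(C(u,\gamma)\triangle L)=\angle(u,w)/\pi=\Theta(\Delta).$$
Clearly $g_1\le g$. The triangle inequality for symmetric differences gives $g\le g_1+g_2$ and $g_2\le g+g_1\le2g$. This proves (a) locally.

For (b), we need $q\ge1/2$ below $\gamma$ and $q\le1/2$ just above it. If $D=2$, the endpoint of the arc on the side of $w$ lies in $L$ for $a<\gamma$, and the other endpoint lies outside $L$ for $a$ just above $\gamma$. If $c=1/2$, the claim follows from $\langle u,w\rangle>0$ and the symmetry of $\langle\omega,w\rangle$.

*Case $k=2$.* For $a\in(\gamma,\pi/2)$, we have $q(w,a)=\Pr[|U|\le\tan\gamma\cot a]$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. This function falls from 1 to 0 with negative derivative. Let $\alpha^*$ be the point where it equals $1/2$. By (2), $\operatorname{err}(w,\cdot)$ has first derivative zero and positive second derivative at $\alpha^*$.

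The cone $K$ is the intersection of two half-spaces whose inward unit normals satisfy
$$n_++n_-=2w\sin\gamma,\qquad \langle u,n_\pm\rangle=\rho\sin(\gamma\pm\xi_{D-1})=:\sin h_\pm.$$
Near $\xi=0$ we have $0<h_\pm<\alpha<\pi/2$, and $C=C(u,\alpha)$ lies in $\{X:\langle X,w\rangle>0\}$. Hence no point of $C$ lies outside both half-spaces.

Project a uniform point of the sphere onto the plane spanned by $u$ and one of the normals $n_\pm$. Its polar angle $t$, measured from $u$ away from the normal, is uniform. Its radius is independent of $t$ and exceeds $z$ with probability $(1-z^2)^{(D-2)/2}$. Points of $C$ have $|t|\le\alpha$. Given such a $t$, the point lies in $C$ with probability
$$F(t,\alpha)=\left(1-\frac{\cos^2\alpha}{\cos^2t}\right)^{(D-2)/2},$$
and it lies outside the half-space exactly if $t>h_\pm$. Subtracting the two cut-off parts from $C$ yields
$$\operatorname{err}(u,\alpha)=\mu(L)+\mu(C)-\frac1\pi\sum_\pm\int_0^{h_\pm}F(t,\alpha)\,dt.\tag{3}$$
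This expression is smooth near $\xi=0$. Moreover,
$$h_\pm=\gamma\pm\xi_{D-1}-\tfrac12\tan\gamma\sum_{i\le D-2}\xi_i^2+O(\Delta^3).$$
Taylor expansion gives
$$\operatorname{err}(u,\alpha)-\operatorname{err}(w,\alpha)=\frac{F(\gamma,\alpha)\tan\gamma}{\pi}\sum_{i\le D-2}\xi_i^2-\frac{\partial_tF(\gamma,\alpha)}\pi\,\xi_{D-1}^2+O(\Delta^3).$$
Since $F>0$ and $\partial_tF<0$, this proves (c), and (a) locally. Differentiating (3) and expanding in the same way gives $\partial_\alpha\operatorname{err}(u,\alpha)=\partial_\alpha\operatorname{err}(w,\alpha)+O(\Delta^2)$. This derivative therefore changes sign within $O(\Delta^2)$ of $\alpha^*$, proving (b).

It remains to make (a) global. From any point, move $\varphi$ continuously to $\gamma$, then each $\psi_i$ to $\pi/2$, and then $\alpha$ to $\alpha^*$. By Lemma 3.2, the error never increases. If the path starts outside the neighbourhood treated above, it crosses its boundary. Hence $g$ is at least a positive constant outside that neighbourhood. □

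We now return to the grid. Let $y_1,\dots,y_{D-1}$ be $\xi_1,\dots,\xi_{D-1}$ measured in grid units, and put
$$y_D=\frac r\pi\bigl(\theta-\beta_b(\alpha^*)\bigr),\qquad R=\max_i|y_i|,\qquad G=r\,g^{1/k}\le r.$$
An offspring is accepted exactly if it does not increase $G$. Points with $R<1$ are optimal. Conversely, optimal points have $|y_{D-1}|<1$ and, by Lemma 3.1, $R=O(1)$.

**Lemma 3.4.**

*(a) There is a constant $A\ge1$ with $R/A\le G\le AR$.*

*(b) If $k=2$ and $R=o(r)$, then $G^2=\sum_i\lambda_iy_i^2+O(R^3/r)$, where $\lambda_i=\Theta(1)$. Only $\lambda_D$ depends on $b$, and it is Lipschitz in $b$.*

*(c) If $R=O(1)$ and $|y_i|<1$ for all $i<D$, some value of the bend gives $R<1$ without lowering the fitness.*

*Proof.* Part (a) combines Lemmas 3.1 and 3.3(a). For (b), substitute $\xi_D=\pi y_D/(r\,\partial_a\beta_b(\alpha^*))+O(y_D^2/r^2)$ into Lemma 3.3(c).

For (c), we may assume $|y_D|\ge1$. If $k=1$, move $y_D$ into $(-1,1)$ without crossing zero, and apply Lemmas 3.2(c) and 3.3(b). If $k=2$, choose $|y_D|\le1/2$ and apply (b). □

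## 4 ANALYSIS OF THE BIAS-INVARIANT NA

### 4.1 Fixed and Variable Bias

As in the one-dimensional analysis of [3], we bound the time needed to halve the distance to the optimum. Here, several components must improve, and accepted mutations can undo earlier gains. We therefore correct the angles first and the bend last. Only the angles then need to stay in place, and the bias may move freely in the meantime.

Fix a constant $0<\eta_0\le\min\{1/(3A),c/3\}$ so small that, for every bias, the interval $|y_D|\le\eta_0r$ lies within the range of the bend. This is possible by Lemma 3.1.

**Lemma 4.1.** *From any non-optimal point with $G=G_0$, with probability $\Omega(1)$, BINA reaches within $H$ iterations a point that is optimal or has $G\le G_0/2$.*

*Proof.* Put $s=\max\{\eta_0G_0,1/2\}$ and $M=As/\eta_0$. All later search points have $R\le M$.

We use $D$ stages, treating $\varphi,\psi_1,\dots,\psi_{D-2},\theta$ in this order. In the stage for $y_i$, a *hit* is an iteration that selects no other component and creates an offspring with $|y_i'|\le\min\{s,|y_i|\}$. As the only exception, if $s=1/2$, a hit in the last stage is an iteration producing an accepted offspring with $R<1$.

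A stage ends at its first hit, or after $\tau=\lfloor\eta_0H/(16AD^2)\rfloor$ iterations. Its *travel* is the total cyclic distance moved by the angle indices during the stage, excluding the hit. The stage *succeeds* if it ends with a hit and has travel at most $s/(2D)$.

Suppose that all earlier stages succeeded and that the current travel is at most $s/(2D)$. Every angle treated earlier then has $|y_i|\le3s/2$. In particular, $\delta\le3\pi s/r\le\gamma$ after the first stage. By Lemma 3.2, hits for angles are accepted.

In this situation, the next iteration is a hit with probability at least $\kappa/H$, for a constant $\kappa>0$. If $|y_i|\le s$, a void iteration suffices. Otherwise there are at least $\lfloor2s\rfloor\ge s$ suitable values within distance $2M=O(s)$, and (1) applies. In the exceptional case, all angles have $|y_i|\le3/4$ and $M=O(1)$, so Lemma 3.4(c) applies.

An accepted step moves each angle index by at most $2M$. By (1), the expected travel per iteration is at most
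$$D\sum_{j\le2M}\frac{2j}{jH}\le\frac{4DM}H.$$
The expected travel of the stage is thus at most $s/(4D)$. By Markov's inequality, it exceeds $s/(2D)$ with probability at most $1/2$.

Let $P$ be the success probability of the stage, conditional on any successful history. For each $t<\tau$, with probability at least $1/2-P$, the first $t$ iterations contain no hit and respect the travel bound. Summing over the time of the hit gives
$$P\ge\tau\,\frac\kappa H\left(\frac12-P\right),$$
so $P=\Omega(1)$.

All $D$ stages therefore succeed with probability $\Omega(1)$, taking at most $D\tau\le H$ iterations. If $s=1/2$, the resulting point is optimal. Otherwise the last offspring has $G\le3As/2\le G_0/2$, and so does the point that survives selection. □

The lower bound rests on an estimate that does not involve selection. We write $z^+=\max\{z,0\}$ and $\ln^+z=(\ln z)^+$.

**Lemma 4.2.** *Let $Y$ be one plus the cyclic distance of an index from a fixed real position, and let $Y'$ be its value after a harmonic mutation of that index. Then*
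$$\mathrm E\bigl[(\sqrt{Y/Y'}-1)^+\bigr]\le10/H.$$
*In particular, the first two moments of $\ln^+(Y/Y')$ are $O(1/H)$. If $Y\to\infty$ and $Y=o(r)$, its mean is $(\pi^2/8+o(1))/H$.*

*Proof.* For each integer $i\ge1$, at most two values have $Y'\in[i,i+1)$. By (1), a value with $Y'<Y$ has probability at most $1/((Y-Y')H)$.

If $Y/2\le Y'<Y$, then $\sqrt{Y/Y'}-1\le(Y-Y')/Y$, so these values contribute at most $2/H$. Those with $Y'<Y/2$ contribute at most $\frac2{YH}\cdot2\sum_{i\le Y}\sqrt{Y/i}\le8/H$. The moment bounds follow because $\ln z$ and $\ln^2z$ are $O(\sqrt z-1)$ for $z\ge1$.

Finally, with $d=Y-1$, the mean is
$$\frac{1+o(1)}{2H}\sum_{1\le j<2d}\frac1j\ln\frac{1+d}{1+|d-j|}=\frac{1+o(1)}{2H}\int_0^2\frac{-\ln|1-z|}z\,dz.$$
The integral equals $\pi^2/6+\pi^2/12=\pi^2/4$. □

**Theorem 4.3.** *For constants $D\ge2$, $c\in(0,1/2]$ and $p\in(0,1)$, BINA with one neuron has expected optimisation time $\Theta(\log^2r)$ on Fraction$_c$. This holds with variable bias, and uniformly over all fixed biases in $[-1,1]$. Moreover, $T=\Theta(\log^2r)$ with probability $1-O(r^{-1/4})$. The upper bounds hold from every starting point.*

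*Proof.* Initially $G\le r$, and every point with $G<1/A$ is optimal. Hence $O(\log r)$ successful applications of Lemma 4.1 suffice. Each attempt takes at most $H$ iterations and succeeds with at least constant probability, whatever the history. This bounds the expectation, and a Chernoff bound gives the upper tail.

For the lower bound, let $Y_t=1+|y_{D-1}|$ at time $t$. By Lemma 4.2, $Y_t^{-1/2}(1+10/H)^{-t}$ is a non-negative supermartingale. Its initial expectation is $O(r^{-1/2})$. Since $Y_T<2$, the maximal inequality gives
$$\Pr[T\le t]=O\bigl(r^{-1/2}e^{10t/H}\bigr).$$
Take $t=\lfloor H\ln r/40\rfloor$. □

The (1+1) NA [5] is Algorithm 1 without a bend. It classifies $X$ positively if $\langle X,u\rangle\ge b$.

**Corollary 4.4.** *For the same $D$, $c$ and $p$, the (1+1) NA with one neuron, variable bias and harmonic mutation has expected optimisation time $\Theta(\log^2r)$ on Fraction$_c$.*

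*Proof.* The radius of the cap is $\alpha=\arccos b$. This is monotone, smooth near $b=\cos\alpha^*\in(-1,1)$, and satisfies $|\alpha-\alpha^*|=\Theta(|b-\cos\alpha^*|)$. Hence Lemma 3.4 holds with $y_D=r(b-\cos\alpha^*)/2$, and the proofs above apply with the bias in place of the bend. □

### 4.2 The Leading Constant

When $k=2$, the landscape is asymptotically a sum of squares, which allows a precise analysis. The rescaling $\Psi$ below is the one used in variable drift analysis [8].

**Theorem 4.5.** *In the setting of Theorem 4.3, let $D\ge3$ and $c<1/2$. Then*
$$\mathrm E[T]=(1+o(1))\,\frac8{\pi^2}\cdot\frac{(1-p)^{2-m}-1}{(m-2)p^2}\,\ln^2r,$$
*where $m=D$ for fixed bias and $m=D+1$ for variable bias.*

*Proof.* Define
$$\nu(\zeta)=p(1-p+p\zeta)^{m-1},\qquad \Psi(z)=\int_0^z\frac{dz'}{\nu(z'/\ln r)}.$$
Evaluating the integral shows that the claim is $\mathrm E[T]\sim(8/\pi^2)H\Psi(\ln r)$. On $z\ge0$, the function $\Psi$ is increasing and concave, with $\Psi'=O(1)$ and $|\Psi''|=O(1/\ln r)$.

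We fix a small $\varepsilon>0$, then a sufficiently small $\eta>0$, and then let $r\to\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\varepsilon$ or $\eta$.

*Step 1: most iterations are regular.* The *middle period* consists of the iterations that start with $Ar^{2\varepsilon}\le G\le r^{1-\varepsilon}/A$. In this period, $r^{2\varepsilon}\le R\le r^{1-\varepsilon}$. By Lemma 4.1, the expected number of other iterations before $T$ is $O(\varepsilon\ln^2r)$.

Let $Y=1+|y_{D-1}|$. For variable bias, let $Y_b$ be one plus the cyclic distance of the bias index from the wrap-around position $-1/2$. An iteration is *regular* if it lies in the middle period, $Y\ge Rr^{-\varepsilon}$ and, for variable bias, $Y_b\ge Rr^{-\varepsilon}$.

Suppose that $Y<Rr^{-\varepsilon}$ in the middle period. Choose $i$ with $|y_i|=R$, so $i\ne D-1$. With probability $\Omega(\varepsilon/H)$, mutation moves $y_i$ towards zero by a length in $[R/2,R]$, moves $\varphi$ by a length in $[Rr^{-\varepsilon/2},Rr^{-\varepsilon/4}]$, and changes nothing else. By Lemma 3.4(b), this offspring is accepted. It increases $\ln Y$ by $\Omega(\varepsilon\ln r)$. The positive part of the change in $\ln Y$ thus has expectation $\Omega(\varepsilon^2)$.

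By Lemma 4.2 and Theorem 4.3, the decreases of $\ln Y$ before $T$ have expected sum $O(\mathrm E[T]/H)=O(\ln r)$. The sum of the increases exceeds that of the decreases by at most $\ln r$. Hence there are $O(\varepsilon^{-2}\ln r)$ such iterations in expectation.

The same argument applies to $Y_b$, with the shorter step moving the bias away from the nearer end of its range. Altogether, the expected number of non-regular iterations is $O(\varepsilon\ln^2r)$.

*Step 2: classifying mutations.* Consider the middle period and put $\zeta=\ln R/\ln r$. The *displacement* $d$ of a component is the cyclic distance moved for $\varphi$, and the absolute index difference otherwise. It is *small* if $d\le\eta R$, *large* if $d>R/\eta$, and *medium* otherwise. We need three facts.

(i) By (1), a displacement is medium with probability $O(\ln(1/\eta)/H)$. Also,
$$\mathrm E[d^\varepsilon\mathbf 1\{d\le\eta R\}]=O\bigl((\eta R)^\varepsilon/(\varepsilon H)\bigr).$$

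(ii) An angle or the bend has a small displacement with probability $1-p+p\zeta+o(1)$. This follows by summing harmonic probabilities, as the indices of $\psi_i$ and $\theta$ are at distance $\Omega(r)$ from the ends of their ranges. For the bias, this probability is at most $1-p+p\zeta+o(1)$ and at least $1-p$. In a regular iteration, it is at least $1-p+p\zeta-\varepsilon-o(1)$.

(iii) An accepted offspring has no large displacement unless an event $\mathcal E$ occurs, which depends only on the mutations of bend and bias and has probability $O(\eta/H)$.

To prove (iii), note that acceptance requires $R'\le A^2R$. This excludes large displacements of angles. Let $\mathcal E$ be the event that bend or bias has a large displacement and yet $|y_D'|\le A^2R$. By Lemma 3.1, the bend then has displacement $\Omega(R/\eta)$. Its old and new indices lie within $o(r)$ of an interval of length $r/2$, so their cyclic distance is also $\Omega(R/\eta)$. Given the new bias, only $O(R)$ values of the bend qualify. Now (1) gives the bound.

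*Step 3: lower bound.* Consider a regular iteration and condition on the mutation of $\varphi$. By (i)–(iii), the acceptance probability is at most $(1-p+p\zeta)^{m-1}+o(1)$. By Lemma 4.2, the value $Y_{\rm new}$ after selection satisfies
$$\mathrm E[\ln^+(Y/Y_{\rm new})]\le\bigl(\pi^2\nu(\zeta)/8+o(1)\bigr)/H.$$
Regularity gives $\Psi'(\ln Y)\le(1+O(\varepsilon))/\nu(\zeta)$. By Taylor's theorem and the second-moment bound of Lemma 4.2, $\Psi(\ln Y)$ decreases by at most $(\pi^2/8+O(\varepsilon))/H$ in expectation. In any other iteration, its expected decrease is $O(1/H)$.

Initially $\mathrm E[\Psi(\ln Y)]=\Psi(\ln r)-O(1)$, and at time $T$ we have $Y<2$. Summing the expected decreases and using Step 1,
$$\Psi(\ln r)-O(1)\le\frac{(\pi^2/8+O(\varepsilon))\,\mathrm E[T]+O(\varepsilon\ln^2r)}H.\tag{4}$$

*Step 4: upper bound.* Let $\Phi=\sum_{i=1}^D(1+|y_i|)^\varepsilon\ge R^\varepsilon$. Changing one $|y_i|$ by $d$ changes $\Phi$ by at most $d^\varepsilon$. We estimate the drift of $\Phi$ in the middle period.

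Mutations with a large displacement or two medium ones occur and are accepted with probability $O(\eta/H)$. They change $\Phi$ by $O(\Phi)$. By (i), mutations with only small displacements contribute $O(\eta^\varepsilon\Phi/(\varepsilon H))$ in absolute value.

In the remaining case, one displacement is medium and all others are small. Let $y_i$ be the coordinate affected by the medium displacement, where $i=D$ for the bias. Let $\hat y_i$ be its value if only that displacement is applied. Then $y_i'=\hat y_i+O(\eta R)$, and Lemma 3.4(b) gives
$$G'^2-G^2=\lambda_i(y_i'^2-y_i^2)+O(\eta R^2).$$
Selection therefore keeps the smaller of $|y_i|$ and $|y_i'|$, unless they differ by $O(\sqrt\eta R)$. Consequently $\Phi$ decreases by
$$\bigl((1+|y_i|)^\varepsilon-(1+|\hat y_i|)^\varepsilon\bigr)^++O(\eta^{\varepsilon/2}\Phi).$$
By (i), the error term contributes $O(\eta^{\varepsilon/2}\ln(1/\eta)\Phi/H)$ to the drift.

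We discard the non-negative main term for the bias. For each other component, we sum over steps towards zero. As $z\to\infty$,
$$\sum_{1\le j<2z}\frac{(1+z)^\varepsilon-(1+|z-j|)^\varepsilon}{2j}=(I(\varepsilon)+o(1))(1+z)^\varepsilon,\qquad I(\varepsilon)=\int_0^2\frac{1-|1-t|^\varepsilon}{2t}\,dt.$$
Uniformly for $z=|y_i|\le R$, the sum is thus $I(\varepsilon)(1+z)^\varepsilon+o(\Phi)$. Removing the terms with $j\le\eta R$ costs $O(\eta^\varepsilon\Phi/\varepsilon)$. For sufficiently small $\eta$, we obtain
$$\mathrm E[\Phi-\Phi_{\rm new}]\ge\bigl(\tilde\nu I(\varepsilon)-\varepsilon^2\bigr)\Phi/H.$$
By (ii), we can take $\tilde\nu=\nu(\zeta)-O(\varepsilon)$ in regular iterations and $\tilde\nu=\nu(0)$ otherwise. Monotone convergence gives $I(\varepsilon)/\varepsilon\to\pi^2/8$ as $\varepsilon\to0$.

Put $Z=\varepsilon^{-1}\ln\Phi=\ln R+O(1/\varepsilon)$. Since $\Psi(Z)$ is a concave function of $\Phi$, its expected decrease is at least $\Psi'(Z)\,\mathrm E[\Phi-\Phi_{\rm new}]/(\varepsilon\Phi)$. This is non-negative throughout the middle period, and at least $(I(\varepsilon)/\varepsilon-O(\varepsilon))/H$ in regular iterations. Summing over the middle period and adding the non-regular iterations gives
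$$\mathrm E[T]\le\frac{(1+o(1))H\Psi(\ln r)}{I(\varepsilon)/\varepsilon-O(\varepsilon)}+O(\varepsilon\ln^2r).\tag{5}$$
Letting $r\to\infty$ and then $\varepsilon\to0$ in (4) and (5) proves the theorem. □

For $p=1/m$, the leading constant is asymptotic to $8(e-1)m/\pi^2$ for large $m$. Here the limit in $r$ is taken first.

## 5 SELF-ADJUSTING MUTATION

Harmonic mutation draws a step of length $\Theta(R)$ only once in $\Theta(\log r)$ iterations. Algorithm 2 avoids this loss by keeping $\sigma$ close to $R$. Our potential adds a penalty for a mismatched step size to the logarithmic distance, following Akimoto, Auger and Glasmachers [1]; see also [4].

**Theorem 5.1.** *For constants $D\ge2$, $c\in(0,1/2]$ and $p\in(0,1)$, the self-adjusting BINA with one neuron has expected optimisation time $O(\log r)$ on Fraction$_c$. This holds with variable bias or any fixed bias in $[-1,1]$, from every starting point and initial step size.*

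*Proof.* At a non-optimal point, $AG\ge R\ge1$. Put
$$Z=\log_2(AG)\ge0,\qquad W=\log_2\sigma-Z,\qquad V=B(1+Z)+|W|,$$
for a constant $B>1$ chosen below. Put $V=0$ at optimal points. Initially $V=O(\log r)$.

For fixed $\sigma$, accepting an offspring cannot increase $V$. Halving $G$ or reaching an optimal point decreases $V$ by at least $B-1$. We may therefore account for the change of $\sigma$ first, with $Z$ held fixed. Before truncation to $[1,r]$, $\log_2\sigma$ changes by at most 1, and its expected change is $\Pr[\text{accept}]-p^*$. For a large constant $\Lambda$, we distinguish three cases.

*Case 1: $W\le-\Lambda$.* Here $R\ge2^\Lambda\sigma/A^2$ and $\sigma/r\le2^{-\Lambda}A$. We find a component and a sign for which every step length is accepted.

- If $|y_{D-1}|\ge\sigma$, move $\varphi$ towards $\gamma$ and apply Lemma 3.2(a).
- Otherwise $\delta\le\gamma$. If $|y_i|\ge\sigma$ for some $i\le D-2$, move $\psi_i$ towards $\pi/2$ and apply Lemma 3.2(b).
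- Otherwise $|y_D|=R$, and Lemma 3.3(b) gives $|\bar\alpha(u)-\alpha^*|=O(\sigma/r)$. Move the bend towards $\beta_b(\alpha^*)$. By Lemma 3.1, the radius stays on the same side of $\alpha^*$, at distance $\Omega(2^\Lambda\sigma/r)$. It does not cross $\bar\alpha(u)$, so Lemma 3.2(c) applies.

Including void iterations, the acceptance probability is at least $p_0+p_1$. Truncation at $r$ cannot occur, and truncation at 1 only helps. Hence $V$ decreases by at least $p_1/2$ in expectation.

*Case 2: $W\ge\Lambda$.* Here $\sigma\ge2^\Lambda R$. Acceptance requires $R'\le A^2R$. Given all other components of the offspring, this leaves $O(R)$ values for any one component; for the bias, we use Lemma 3.1. A selected component takes each value with probability at most $2/\sigma$. By a union bound over the components, the acceptance probability is at most $p_0+O(2^{-\Lambda})\le p_0+p_1/4$. Truncation at 1 cannot occur, and truncation at $r$ only helps. Hence $V$ decreases by at least $p_1/4$ in expectation.

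*Case 3: $|W|<\Lambda$.* Consider a block of $J+1$ iterations, where $J=\lceil(\Lambda+1)/(1-p^*)\rceil$, ending it early at an optimal point. With probability $p_0^J$, the first $J$ iterations are void. Afterwards, $\min\{r,2AG\}\le\sigma=O(G)$. Any given point with the same bias and all indices within cyclic distance $2AG$ is then generated with probability $\Omega(G^{-D})$.

If $\eta_0G\ge1/2$, there are $\Omega(G^D)$ such points with $R'\le\eta_0G$, and each has $G'\le G/2$. Otherwise $G=O(1)$. Set $\varphi$ and then each $\psi_i$ to a grid value nearest to its optimum, and apply Lemma 3.4(c). By Lemma 3.2, this gives an optimal point that would be accepted. It lies within distance $R+1\le2AG$.

In both subcases, the block halves $G$ or reaches an optimal point with probability at least a constant $\kappa>0$ that does not depend on $B$. Changes of $\sigma$ add at most $J+1$ to $V$. For $B=1+(J+2)/\kappa$, the expected decrease over the block is at least 1.

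Thus every iteration or block has constant positive drift and bounded length. Additive drift completes the proof. □

The matching lower bound uses the standard counting argument for comparison-based search [11].

**Theorem 5.2.** *In the same setting, consider any variant of BINA with uniform initialisation whose mutation steps depend only on independent internal randomness and the outcomes of earlier parent–offspring comparisons. Its expected optimisation time is $\Omega(\log r)$.*

*Proof.* Fix the internal randomness. Each comparison has at most three outcomes. Over all runs and all times up to $t$, the net change of the index of $\varphi$ therefore takes at most $3^{t+1}$ values. At most two index values are optimal, so only $2\cdot3^{t+1}$ initial values allow $T\le t$. Hence $\Pr[T\le t]=O(3^t/r)$. Take $t=\lfloor\frac12\log_3r\rfloor$. □

## 6 CONCLUSIONS

With one neuron, BINA needs $\Theta(\log^2r)$ iterations on Fraction$_c$ in every constant dimension, with fixed or evolving bias. This settles the two single-neuron conjectures of [6, Section 3.2]. The (1+1) NA with variable bias has the same order, so on this benchmark the bend gains at most a constant factor over it. Self-adjustment gains a factor of order $\log r$.

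Several questions remain open. We have not determined the leading constant for $D=2$ or $c=1/2$, where the error grows linearly around the optimum. Our results also do not cover dimensions that grow with $r$, several neurons, or the online fitness of [6].
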